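\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\dfc}{\operatorname{def}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\title{Learning Gaussian Graphical Models of Small Treewidth\\ in Polynomial Time from Polylogarithmically Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian graphical model (GGM) with $n$ nodes and a tree decomposition of width $k$ supports exact inference in time $\calO(k^2n)$. Existing methods for learning such a model search exhaustively over separators or neighborhoods, restrict the parameters, or use a number of samples polynomial in $n$ or in the condition number. In this paper, we show that small treewidth also makes learning efficient. Our algorithms are not given the graph, their running time is a fixed polynomial in the input size, and their sample size is polynomial in $k$, in $\log n$, in the \emph{logarithm} of the condition number, and in the inverse accuracy. We treat two goals. 1) For learning the distribution, we allow arbitrary degrees and any number of latent nodes, and obtain a tractable model with K-L divergence at most $\varepsilon$ per node. 2) For learning the graph, we recover it exactly when all nodes are observed and all edges have partial correlation at least $\kappa$ in magnitude. If there are also up to $k$ observed or latent hubs with arbitrary edges, we recover the remaining graph at all but polylogarithmically many nodes, with no incoherence assumption. In particular, this gives a polynomial-time guarantee for models with an unknown feedback vertex set of any size.
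\end{abstract}

\section{Introduction}

The graph of a \emph{Gaussian graphical model} (GGM) is the sparsity pattern of its inverse covariance matrix, and the shape of this graph governs the cost of using the model. On trees, inference is fast, and the Chow-Liu algorithm \cite{chow} learns the model in polynomial time. Logarithmically many samples suffice to find the tree when its edges are not too weak \cite{wang24}. One would like to know how far beyond trees these properties can be kept together.

For inference, the standard extension is to graphs of small treewidth $k$, where the cost in the Gaussian case is polynomial in $k$. For learning, no comparable result has been available. Maximum likelihood estimation is NP-hard already for treewidth two \cite{karger}, and algorithms that search for separators take time $n^{\calO(k)}$ \cite{nb,cg}. Liu and Willsky \cite{lw} studied the subfamily with a \emph{feedback vertex set} (FVS) of size $k$, that is, $k$ hubs whose deletion leaves a forest. They proposed $k=\calO(\log n)$ as a useful size. Their exact algorithm for an unknown FVS takes time $\calO(kn^{k+2})$, and their algorithm for a latent FVS is only known to improve monotonically.

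Methods for general sparse GGMs do not fill this gap. The guarantees for $\ell_1$-regularization \cite{mb,rwry} require incoherence or eigenvalue conditions, and their sample bounds deteriorate polynomially with the conditioning. Even a twice-integrated random walk has condition number polynomial in $n$. Without such conditions, $\calO(d\log n/\kappa^2)$ samples suffice for maximum degree $d$ and edge strength $\kappa$, but the known estimator takes time $n^{\calO(d)}$ \cite{mvl}. Kelner, Koehler, Meka and Moitra \cite{kkmm} asked how much of this can be achieved efficiently, and succeeded for attractive and walk-summable models.

In this paper, we give such algorithms for all GGMs of small treewidth. Let $L$ be, up to a constant factor, the logarithm of $n$ times the condition number. We learn the distribution to within $\varepsilon$ per node from $\poly(k,L,1/\varepsilon)$ samples (Proposition \ref{prop:kl}). We learn the graph from $\poly(k,L,1/\kappa)$ samples (Proposition \ref{prop:graph}). The exponents in the running times are absolute constants. Thus a model with polylogarithmic treewidth, edges of constant strength and quasi-polynomial condition number can be recovered in polynomial time from polylogarithmically many samples. To our knowledge, this was open even for models with an FVS of size $\calO(\log n)$.

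The difficulty is that a dependence among many variables may become visible only after other dependences among them have been found and cancelled. If one repeatedly merges correlated groups, their sizes soon exceed the number of samples. Our main tool regroups the variables into small blocks while losing almost none of the dependence found so far. It can be applied any number of times, and the blocks do not grow.

The results have three limitations. The data must come from a model in the family. The polynomials have large degree, so the algorithms are not yet practical. Finally, a logarithmic dependence on the condition number remains.

\paragraph*{Related Work}
The closest result is that of Kelner, Koehler, Meka and Rohatgi \cite{kkmr}, who solve sparse regression on a GGM of small treewidth when its graph is \emph{known}. Lemma \ref{lem:basis} is the sparse factorization used there, which goes back to nested dissection \cite{george}. We need it only in the analysis. Lugosi et al.\ \cite{lugosi} recover graphs of small treewidth and degree from few queries to a generic covariance matrix. Soh and Tatikonda \cite{soh} identify generalized FVSs by testing candidate separators. The convex program of \cite{cpw} handles latent variables under identifiability conditions, with a sample size at least proportional to $n$. Shen et al.\ \cite{shen} avoid condition number assumptions by observing a Glauber trajectory instead of independent samples.

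Our regrouping step adapts the cut-matching game of \cite{krv}, with the entropy potential of \cite{kkov}. The derivative formula behind Lemma \ref{lem:witness} is the covariance formula for determinantal point processes \cite{lyons}.

\section{Preliminaries}

Consider a zero-mean nondegenerate Gaussian vector with information matrix $J$. Its graph $\calG$ has an edge $ij$ when $J_{ij}\ne0$. The \emph{strength} of this edge is $|J_{ij}|/\sqrt{J_{ii}J_{jj}}$. We observe $s$ independent samples of the nodes in a set $V$ of size $n\ge2$, and all other nodes are latent. The observed variables have distribution $p$, covariance matrix $\Sigma$, and empirical covariance matrix $\hat\Sigma=\frac1s\sum_t\bx^t(\bx^t)^T$.

Throughout, $\calG$ has treewidth at most $k$, and the correlation matrix of $\bx_V$ has smallest eigenvalue at least $1/\chi$. The bounds $k$ and $\chi$ are given. Logarithms are natural unless indicated. We put
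\[
L=\log(3n\chi),\qquad K=(k+1)(\lfloor\log_2n\rfloor+1),\qquad h=\lceil\log_{3/2}n^2\rceil+1 .
\]
We write $\poly$ for a polynomial with absolute degree and coefficients, and count operations on real numbers at unit cost.

Random variables are viewed as vectors with covariance as the inner product. The \emph{span} of a node set is the span of its variables. The \emph{correlation of two subspaces} is the largest correlation between a vector in one and a vector in the other. For a node set $U$, let $H(U)=\frac12\log\det\Sigma_U$. Conditional entropy and mutual information $I$ are derived from $H$ as usual. Hats indicate that $\hat\Sigma$ replaces $\Sigma$.

The samples enter the analysis only through the event
\begin{equation}\label{eq:event}
(1-\rho)\Sigma_U\preceq\hat\Sigma_U\preceq(1+\rho)\Sigma_U\qquad\text{for all }U\subseteq V\text{ with }|U|\le M .
\end{equation}
For $\rho\le1/2$, it has probability at least $1-\zeta$ when $s\ge C(M\log n+\log(1/\zeta))/\rho^2$, by Gaussian covariance concentration \cite{vershynin} and a union bound. Samples can therefore be reused adaptively.

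We rescale the variables so that $\hat\Sigma$ has unit diagonal. On the event \eqref{eq:event}, for quantities involving at most $M$ nodes,
\begin{equation}\label{eq:basic}
\hat\Sigma_U\succeq\frac{1}{3\chi}I,\qquad -\frac L2\le\hat H(i\mid U)\le0,\qquad |\hat I(A;B\mid C)-I(A;B\mid C)|\le4\rho M .
\end{equation}

We use two polynomial-time algorithms of Leighton and Rao \cite{lr} (see also \cite{bghk}). Both have an approximation factor $\tau=\calO(\log n)$, which we take to be at least one.
\begin{itemize}
\item[(LR1)] Given nonnegative node and edge weights, find a cut with at most $2/3$ of the node weight on each side. Its edge weight is at most $\tau$ times that of the best cut with at most $3/5$ on each side.
\item[(LR2)] Given a graph, find a set of nodes whose removal leaves components with at most $2/3$ of the nodes each. Its size is at most $\tau$ times that of the smallest set that achieves $1/2$.
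\end{itemize}

\section{Gaussian Graphical Models with Small Treewidth}

A graph with an FVS of size $k$ has treewidth at most $k+1$, whether the FVS is observed or latent. The family also contains latent trees, state space models and thin junction trees. All these models have the following representation.

\begin{lemma}\label{lem:basis}
There are an ordering of $V$, orthonormal random variables $z_u$, and nonempty intervals $I_u$ of the ordering, such that each node $i$ lies in at most $K$ of the intervals and $x_i$ is a linear combination of $\{z_u:i\in I_u\}$.
\end{lemma}

We call this ordering the \emph{hidden order}, since our algorithms never find it. A vector is \emph{$\sigma$-sparse} if it is a combination of at most $\sigma$ of the $z_u$. Every vector in the span of $r$ nodes is $rK$-sparse. Moreover, the cross-covariance between a prefix of the hidden order and its complement has rank at most $K$. Indeed, every interval that meets both sides contains the last node of the prefix.

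In general, small pairwise correlations do not imply approximate joint independence. In this family they do, in an average sense. For a positive semidefinite matrix $\Phi$, define its \emph{deficiency} by
\[
\dfc(\Phi)=\sum_j\max\{0,\,1-\lambda_j(\Phi)\}.
\]

\begin{lemma}\label{lem:cert}
Let $0<\gamma<1$, let $r\ge4K/\gamma$ be an integer, and put
\[
\eta=\eta(\gamma,r)=\frac{\gamma^2}{625\,(rK)^3}.
\]
Consider subspaces whose dimensions sum to $w$, each of which is either the span of a subset of $V$ or contained in the span of at most $r$ nodes of $V$. Suppose that, for every choice of orthonormal bases of these subspaces, one can discard at most $\gamma w$ basis vectors so that all remaining pairwise correlations have magnitude at most $\eta$. Then the Gram matrix $\Phi$ of all $w$ basis vectors has $\dfc(\Phi)\le3\gamma w$.
\end{lemma}

It is essential that $\eta$ does not depend on the dimensions of the subspaces. Both lemmas are proved in Appendix \ref{app:structure}.

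\section{Learning GGMs of Treewidth $k$}

\subsection{When the Goal Is the Distribution}

Even for independent variables, estimating the variances costs a K-L divergence of order $n/s$. With $s\ll n$, the appropriate goal is therefore a small divergence per node. We reach it by partitioning $V$ into small, nearly independent blocks.

The first ingredient is a cutting procedure. It is given a list $\calU$ of small sets, and seeks one balanced cut that carries little mutual information within them. Mutual information is not a graph cut function, so we certify bad cuts by graphs. For a cut $(A_1,A_2)$ and real numbers $a,b$, let $D$ be diagonal with entries $e^a$ on $A_1$ and $e^b$ on $A_2$. Define
\begin{equation}\label{eq:witness}
P_U=\big(I+D_U^{1/2}\hat\Sigma_UD_U^{1/2}\big)^{-1},\qquad
\omega_{a,b}(i,j)=\sum_{U\in\calU:\ i,j\in U}(P_U)_{ij}^2\quad(i\ne j).
\end{equation}
If the cut carries much information, then one of these graphs is heavy across it. On the other hand, all of them are light across every prefix of the hidden order. Algorithm \ref{alg:cut} accumulates such graphs until it finds a good cut. For $0<\delta<1$, its parameters are
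\[
\ell=\log(6\chi/\delta),\qquad \alpha=\delta/(8\ell^2),\qquad Q(\delta)=\lceil8\tau K\log n/\alpha^3\rceil .
\]

\begin{algorithm}[H]
\textbf{Input:} $\delta$, a node set $A$, and a list $\calU$ of subsets covering $A$ with $N=\sum_{U\in\calU}|U|\ge Q(\delta)|\cal U|$.

Give node $i$ the weight $\mu(i)=|\{U\in\calU:i\in U\}|$. Start with zero edge weights, and repeat:
\begin{enumerate}
\item Find a cut $(A_1,A_2)$ by (LR1).
\item If $\sum_{U\in\calU}\hat I(U\cap A_1;U\cap A_2)\le\delta N$, return it.
\item Find $(a,b)\in[-\ell,\ell]^2$ by grid search such that $\omega_{a,b}$ has weight at least $\alpha N$ across the cut. Add $\omega_{a,b}$ to the edge weights.
\end{enumerate}
\caption{A balanced cut that carries little information}\label{alg:cut}
\end{algorithm}

Algorithm \ref{alg:regroup} uses these cuts to turn a sparse directed model into a partition, at a cost of $\delta$ per node. The size $Q(\delta/2h)$ of its blocks does not depend on the in-degree of the directed model.

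\begin{algorithm}[H]
\textbf{Input:} $\delta$, an ordered node set $W$, and for each $i\in W$ a set $C_i$ of fewer than $m$ earlier nodes.

Let $Q_1=Q(\delta/(2hm))$. Start with $A=W$ and $\calU=(C_i\cup\{i\})_{i\in W}$.
\begin{enumerate}
\item While two sets in $\calU$ have size less than $2Q_1$, replace them by their union.
\item If $|\calU|\ge2$, cut $A$ by Algorithm \ref{alg:cut} with accuracy $\delta/(2hm)$. For $j=1,2$, recurse from Step 1 on $A_j$ with the list $(U\cap A_j)_{U\in\calU}$.
\item When this recursion has ended, cut any resulting part $A$ with $|A|\ge Q(\delta/2h)$ by Algorithm \ref{alg:cut}, with $\calU=(A)$ and accuracy $\delta/2h$. Continue until no such part remains.
\end{enumerate}
\caption{Regrouping}\label{alg:regroup}
\end{algorithm}

Algorithm \ref{alg:main} alternates between finding visible dependence and regrouping. Each iteration lowers the sum of the block entropies. When little visible dependence remains, Lemma \ref{lem:cert} shows that little dependence of any kind remains. For accuracy $\varepsilon$, we set, in this order,
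\begin{gather*}
\gamma=\varepsilon/(6L),\qquad \eta=\eta(\gamma,\lceil4K/\gamma\rceil),\qquad \delta=\gamma\eta^2/12,\\
q=Q(\delta/2h),\qquad m=q\big(\lceil4qL/\eta^2\rceil+2\big).
\end{gather*}

\begin{algorithm}[H]
\textbf{Input:} $\hat\Sigma$, a node set $W$, and $\varepsilon$. \quad\textbf{Output:} a partition $B_1,B_2,\dots$ of $W$.

Start with singleton blocks, and repeat:
\begin{enumerate}
\item For each block $B_t$, start with $\Pi_t=\emptyset$. While some earlier block $B$ has $\hat I(B_t;B\mid\Pi_t)>\eta^2/8$, add its nodes to $\Pi_t$.
\item If $\sum_t\hat I(B_t;\Pi_t)\le2\delta|W|$, return the partition.
\item Order the nodes block by block. For $i\in B_t$, let $C_i$ consist of $\Pi_t$ and the earlier nodes of $B_t$. Replace the partition by the output of Algorithm \ref{alg:regroup}.
\end{enumerate}
\caption{Learning nearly independent blocks}\label{alg:main}
\end{algorithm}

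\begin{proposition}\label{prop:kl}
Suppose $\calG$ has treewidth at most $k$, with any number of latent nodes, and let $0<\varepsilon,\zeta\le1/2$. Given $s\ge\poly(k,L,1/\varepsilon)\log(1/\zeta)$ samples, with probability at least $1-\zeta$, Algorithm \ref{alg:main} on $W=V$ runs in time $\poly(n,s)$ and returns blocks of size $\poly(k,L,1/\varepsilon)$ such that
\[
\KL\Big(p\,\Big\|\,\prod_t\calN(0,\hat\Sigma_{B_t})\Big)\le\varepsilon n .
\]
\end{proposition}

The proof is in Appendix \ref{app:kl}. Exact inference in the learned model takes time $n\cdot\poly(k,L,1/\varepsilon)$.

\subsection{When the Goal Is the Graph}

Weak edges cannot be detected from few samples, so we now require a minimum strength. A hub of large degree must have weak edges, and we exempt a small set of hubs from the requirement.

Let $F$ be an unknown set of at most $f\le k$ nodes that contains all latent nodes. We call its members \emph{hubs} and all other nodes \emph{ordinary}. Assume that every edge of $G=\calG-F$ has strength at least $\kappa\in(0,1]$. In this subsection, $1/\chi$ bounds from below the eigenvalues of the correlation matrix of all nodes, including latent hubs. The numbers $f$ and $\kappa$ are given.

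\begin{proposition}\label{prop:graph}
Given $s\ge\poly(k,L,1/\kappa,\log(1/\zeta))$ samples, with probability at least $1-\zeta$, Algorithm \ref{alg:graph} runs in time $\poly(n,s)$ and returns a graph $\hat G$ with the following properties.
\begin{enumerate}
\item If $f=0$, then $\hat G=\calG$.
\item In general, all but $\poly(k,L,1/\kappa,\log(1/\zeta))$ ordinary nodes have exactly the same neighbors in $\hat G$ as in $G$.
\end{enumerate}
\end{proposition}

When $G$ is a forest, the second statement covers both the observed and the latent FVS models of \cite{lw}. Some errors are then unavoidable, because a latent hub with two neighbors can imitate an edge.

The idea is to apply Algorithm \ref{alg:main} only where the current estimate is wrong. If at most $b$ nodes have wrong neighborhoods, we find a core of $b\cdot\poly(k,L,1/\kappa)$ nodes that accounts for the visible errors. A small error per node on this core is enough to halve $b$, up to a term due to the hubs.

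The maximum degree of $G$ is at most $d=\lfloor(k+1)/\kappa^2\rfloor$ (Appendix \ref{app:graph}). To \emph{dissect} an estimate $\hat G$, start with its whole node set as a \emph{piece}. In each piece $A$, find a separator $S_A$ of $\hat G[A]$ by (LR2). The components of $\hat G[A\setminus S_A]$ are the children of $A$. Each node lies in at most $h$ pieces and in exactly one separator.

Let $\partial A$ be the set of $\hat G$-neighbors of $A$ outside $A$. The \emph{innovation space} $E_A$ consists of the vectors in the span of $S_A\cup\partial A$ that have zero empirical covariance with $\bx_{\partial A}$. The parameters are
\begin{gather*}
s_0=2\tau(k+1),\qquad \Lambda=6\tau s_0h^2(d+1),\qquad \Gamma=14000(d+1)^2/\kappa^4,\\
\gamma_*=\frac1{12\Gamma\Lambda(d+1)},\qquad
\eta_*=\eta\big(\gamma_*,\lceil4K/\gamma_*+s_0h\rceil\big),\qquad \varepsilon_*=\gamma_*\eta_*^2 .
\end{gather*}

\begin{algorithm}[H]
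Start with $R=\emptyset$, $b=n$, and an edgeless graph $\hat G$ on $V$. Repeat $\lfloor\log_2n\rfloor+1$ times:
\begin{enumerate}
\item Delete $R$ from $\hat G$, and work with the empirical conditional covariance given $\bx_R$. Dissect $\hat G$. Call a separator \emph{large} if it has more than $s_0$ nodes. Mark exactly the pieces that contain a node of a large separator or a $\hat G$-neighbor of such a node. Clear all alarms.
\item Let $W$ be the union of the separators of the marked pieces. Partition $W$ by Algorithm \ref{alg:main} with accuracy $\varepsilon_*$.
\item Look for an unmarked piece $A$ such that $E_A$ has empirical correlation above $\eta_*/2$ with the span of a block, or with $E_{A'}$ for an unmarked piece $A'\not\subseteq A$. If there is none, go to Step 5. Otherwise record $A$ as an \emph{alarm}, and mark it and its ancestors.
\item If there are at most $2hb$ alarms, go to Step 2. Otherwise choose an alarm $A$ uniformly at random, add $S_A\cup\partial A$ to $R$, and go to Step 1.
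\item Take empirically orthonormal bases of the block spans and of the spaces $E_A$ of all unmarked pieces. Let their coefficient vectors be the rows of $\hat T$, and put $\hat J=\hat T^T\hat T$. Form the graph $G^\circ$ that joins $i\ne j$ when $|\hat J_{ij}|\ge\frac\kappa2(\hat J_{ii}\hat J_{jj})^{1/2}$.
\item Obtain $\hat G$ from $G^\circ$ by deleting all edges at nodes of degree above $d$. Replace $b$ by $b/2+3(d+1)\Gamma f$.
\end{enumerate}
Return $\hat G$, with the nodes of $R$ isolated.
\caption{Learning the graph}\label{alg:graph}
\end{algorithm}

Conditioning on $R$ serves only to suppress alarms caused by hubs. If $f=0$, then $R$ stays empty. Proposition \ref{prop:graph} is proved in Appendix \ref{app:graph}.

\section{Future Directions}

The main remaining question is whether the factor $\log\chi$ can be removed from the sample size. It enters through the integration range in Lemma \ref{lem:witness} and through the range of the entropy potential. It also remains to reduce the degrees of the polynomials and to obtain guarantees for misspecified models. Our proofs use the hidden order throughout, and they say nothing about sparse graphs of large treewidth.

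\begin{thebibliography}{99}
\bibitem{chow} C.~Chow and C.~Liu, ``Approximating discrete probability distributions with dependence trees,'' \emph{IEEE Trans. Inform. Theory}, vol.~14, 1968.
\bibitem{wang24} Y.~Wang, M.~Gao, W.~M.~Tai, B.~Aragam, and A.~Bhattacharyya, ``Optimal estimation of Gaussian (poly)trees,'' arXiv:2402.06380, 2024.
\bibitem{karger} D.~Karger and N.~Srebro, ``Learning Markov networks: Maximum bounded tree-width graphs,'' in \emph{Proc. SODA}, 2001.
\bibitem{nb} M.~Narasimhan and J.~Bilmes, ``PAC-learning bounded tree-width graphical models,'' in \emph{Proc. UAI}, 2004.
\bibitem{cg} A.~Chechetka and C.~Guestrin, ``Efficient principled learning of thin junction trees,'' in \emph{Proc. NIPS}, 2007.
\bibitem{lw} Y.~Liu and A.~S.~Willsky, ``Learning Gaussian graphical models with observed or latent FVSs,'' in \emph{Proc. NIPS}, 2013. arXiv:1311.2241.
\bibitem{mb} N.~Meinshausen and P.~B\"uhlmann, ``High-dimensional graphs and variable selection with the Lasso,'' \emph{Ann. Statist.}, vol.~34, 2006.
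\bibitem{rwry} P.~Ravikumar, M.~Wainwright, G.~Raskutti, and B.~Yu, ``High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence,'' \emph{Electron. J. Statist.}, vol.~5, 2011.
\bibitem{mvl} S.~Misra, M.~Vuffray, and A.~Lokhov, ``Information theoretic optimal learning of Gaussian graphical models,'' in \emph{Proc. COLT}, 2020.
\bibitem{kkmm} J.~Kelner, F.~Koehler, R.~Meka, and A.~Moitra, ``Learning some popular Gaussian graphical models without condition number bounds,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{kkmr} J.~Kelner, F.~Koehler, R.~Meka, and D.~Rohatgi, ``On the power of preconditioning in sparse linear regression,'' in \emph{Proc. FOCS}, 2021.
\bibitem{george} A.~George, ``Nested dissection of a regular finite element mesh,'' \emph{SIAM J. Numer. Anal.}, vol.~10, 1973.
\bibitem{lugosi} G.~Lugosi, J.~Truszkowski, V.~Velona, and P.~Zwiernik, ``Learning partial correlation graphs and graphical models by covariance queries,'' \emph{J. Machine Learning Research}, vol.~22, 2021.
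\bibitem{soh} D.~W.~Soh and S.~Tatikonda, ``Identifiability in Gaussian graphical models,'' arXiv:1806.03665, 2018.
\bibitem{cpw} V.~Chandrasekaran, P.~Parrilo, and A.~S.~Willsky, ``Latent variable graphical model selection via convex optimization,'' \emph{Ann. Statist.}, vol.~40, 2012.
\bibitem{shen} E.~Shen, T.~Wu, M.~Majid, and A.~Moitra, ``Learning Gaussian graphical models from a Glauber trajectory without mixing,'' arXiv:2606.31230, 2026.
\bibitem{krv} R.~Khandekar, S.~Rao, and U.~Vazirani, ``Graph partitioning using single commodity flows,'' \emph{J. ACM}, vol.~56, 2009.
\bibitem{kkov} R.~Khandekar, S.~Khot, L.~Orecchia, and N.~Vishnoi, ``On a cut-matching game for the sparsest cut problem,'' Tech. Rep. UCB/EECS-2007-177, 2007.
\bibitem{lyons} R.~Lyons, ``Determinantal probability measures,'' \emph{Publ. Math. IH\'ES}, vol.~98, 2003.
\bibitem{vershynin} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
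\bibitem{lr} T.~Leighton and S.~Rao, ``Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms,'' \emph{J. ACM}, vol.~46, 1999.
\bibitem{bghk} H.~Bodlaender, J.~Gilbert, H.~Hafsteinsson, and T.~Kloks, ``Approximating treewidth, pathwidth, frontsize, and shortest elimination tree,'' \emph{J. Algorithms}, vol.~18, 1995.
\end{thebibliography}

\appendix

\section{The Structure of GGMs with Small Treewidth}\label{app:structure}

\subsection{Proof of Lemma \ref{lem:basis}}

\begin{proof}
In a graph of treewidth at most $k$ with nonnegative node weights, some set of at most $k+1$ nodes leaves components with at most half the weight each. Apply this recursively to $\calG$, with weight one on observed nodes and zero on latent nodes. Discard components that contain no observed node. This gives a tree of pieces $A$ with separators $S_A$, having at most $\lfloor\log_2n\rfloor+1$ levels.

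Let $\Pi_A$ be the union of the separators of the proper ancestors of $A$. Let $Z_A$ be the orthogonal complement of the span of $\Pi_A$ within the span of $S_A\cup\Pi_A$. The set $\Pi_A$ is disjoint from $A$ and contains all neighbors of $A$. By the Markov property, $Z_A$ is orthogonal to every variable outside $A$. Of two distinct pieces, one, say $A'$, is not a descendant of the other, say $A$. Then $S_{A'}\cup\Pi_{A'}$ lies outside $A$, so $Z_A\perp Z_{A'}$.

Choose an orthonormal basis of each $Z_A$, and assign the set $A\cap V$ to its vectors. These sets form a laminar family, so they are intervals in some ordering. An observed node lies in some $S_A$, and its variable belongs to the sum of the spaces $Z$ of $A$ and its ancestors. This sum has dimension at most $K$.
\end{proof}

\subsection{Lemmas}

\begin{lemma}\label{lem:chunks}
For any $B\subseteq V$ and integer $r\ge1$, the span of $B$ has an orthonormal basis in which all but $4K|B|/r$ vectors are $rK$-sparse.
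\end{lemma}

\begin{proof}
If $|B|\le r$, any orthonormal basis works. Otherwise split $B$ into $\lceil|B|/r\rceil\le2|B|/r$ chunks of at most $r$ nodes that are consecutive within $B$ in the hidden order.

For one chunk, let $I$ be the smallest interval of $V$ containing it. An interval $I_u$ that meets $I$ without being contained in it contains an endpoint of $I$. Hence there are at most $2K$ such intervals. Keep the subspace of the chunk's span that is orthogonal to the corresponding $z_u$. It has codimension at most $2K$, its vectors are $rK$-sparse, and they involve only those $z_u$ with $I_u\subseteq I$. The subspaces kept from different chunks are therefore orthogonal. Choose orthonormal bases of them and complete to a basis of the span of $B$.
\end{proof}

\begin{lemma}\label{lem:coherence}
If $v$ unit vectors are $\sigma$-sparse and have pairwise correlations of magnitude at most $\eta$, then their Gram matrix has deficiency at most $25v\sqrt{\sigma^3\eta}$.
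\end{lemma}

\begin{proof}
We may assume $0<\eta\le1/3$. Let the rows of $Y$ be the coordinates of the vectors in the basis $(z_u)$. Put $\theta=\sqrt{3\eta}$ and write $Y=Y_1+Y_2$, where $Y_1$ keeps the entries of magnitude at least $\theta$. Each row of $Y_2$ has squared norm at most $\sigma\theta^2$.

Any set of at most $1/\eta$ rows of $Y$ has squared operator norm at most $2$, by Gershgorin's theorem. Since $\lfloor2/\theta^2\rfloor+1\le1/\eta$, each column of $Y_1$ has at most $2/\theta^2$ nonzero entries, and then squared norm at most $2$. The rows have at most $\sigma$ nonzero entries, so Cauchy-Schwarz gives $\|Y_1\|^2\le2\sigma$.

The matrix $Y_1Y_1^T-I$ has at most $v(1+2\sigma/\theta^2)\le3\sigma v/\theta^2$ nonzero entries. It equals
\[
(YY^T-I-Y_2Y_2^T)-Y_1Y_2^T-Y_2Y_1^T ,
\]
and the entries of the first term have magnitude at most $\eta+\sigma\theta^2$. Restricting this identity to the nonzero entries gives
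\[
\|Y_1Y_1^T-I\|_F\le(\eta+\sigma\theta^2)\frac{\sqrt{3\sigma v}}{\theta}+2\sqrt{2\sigma}\sqrt{v\sigma\theta^2}\le6\sigma^{3/2}\theta\sqrt v .
\]
Let $s_j(\cdot)$, $1\le j\le v$, denote singular values. Using $|s-1|\le|s^2-1|$ for $Y_1$, and Mirsky's inequality for the perturbation $Y_2$,
\[
\Big(\sum_j(s_j(Y)-1)^2\Big)^{1/2}\le\|Y_1Y_1^T-I\|_F+\|Y_2\|_F\le7\sigma^{3/2}\theta\sqrt v .
\]
Hence $\dfc(YY^T)\le2\sum_j|s_j(Y)-1|\le14\sqrt3\,v\sqrt{\sigma^3\eta}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:cert}}

\begin{proof}
The spectrum of $\Phi$ does not depend on the choice of bases. By Lemma \ref{lem:chunks}, choose them so that all but $\gamma w$ vectors are $rK$-sparse. Discard the exceptions, together with the at most $\gamma w$ vectors from the hypothesis. By Lemma \ref{lem:coherence}, the remaining principal submatrix has deficiency at most $\gamma w$. By eigenvalue interlacing, restoring a vector increases the deficiency by at most one.
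\end{proof}

\section{Proof of Proposition \ref{prop:kl}}\label{app:kl}

\subsection{Preliminaries}

With the parameters of Algorithm \ref{alg:main}, assume \eqref{eq:event} with
\begin{equation}\label{eq:M}
M\ge\max\{m,\,4Q(\delta/(2hm))\},\qquad \rho\le c\,\delta/M ,
\end{equation}
where $c\le1/4$ is a small absolute constant. Both $M$ and $1/\rho$ can be taken to be $\poly(k,L,1/\varepsilon)$. Every set examined below has at most $M$ nodes. Its empirical covariance matrix is positive definite, so $\hat H$ obeys the usual entropy identities and inequalities.

\subsection{Lemmas}

In the first three lemmas, $\delta$ denotes the accuracy passed to the algorithm in question.

\begin{lemma}\label{lem:witness}
In Algorithm \ref{alg:cut}:
\begin{enumerate}
\item[(a)] The weighted degree of $i$ in $\omega_{a,b}$ is at most $\mu(i)/4$.
\item[(b)] The weight of $\omega_{a,b}$ across any prefix of the hidden order is at most $K|\calU|$.
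\item[(c)] Step 3 succeeds with a grid of polynomial size.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $P=P_U$. Since $0\preceq P\preceq I$, we have $\sum_{j\ne i}P_{ij}^2\le P_{ii}-P_{ii}^2\le1/4$. Summing over $U$ gives (a).

For (b), define $P^0$ as in \eqref{eq:witness} with $\Sigma_U$ in place of $\hat\Sigma_U$. Across a prefix, the off-diagonal block of $(P^0)^{-1}$ has rank at most $K$. By the block inversion formula, so does that of $P^0$. It also has operator norm at most $\|P^0-I/2\|\le1/2$. By \eqref{eq:event}, $\|P-P^0\|\le2\rho$. The corresponding block of $P$ thus has Frobenius norm at most $\sqrt K/2+2\rho\sqrt M\le\sqrt K$. Now square and sum over $U$.

For (c), put $U_j=U\cap A_j$ and $\phi(a,b)=\log\det(I+D_U^{1/2}\hat\Sigma_UD_U^{1/2})$. Write this as $\log\det D_U+\log\det(D_U^{-1}+\hat\Sigma_U)$ and differentiate:
\[
\partial_a\phi=\sum_{i\in U_1}(1-P_{ii})\ge0,\qquad
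\partial_a\partial_b\phi=-\sum_{i\in U_1,\,j\in U_2}P_{ij}^2 .
\]
Likewise $\partial_b\phi\ge0$. Monotonicity and \eqref{eq:basic} give
\begin{align*}
\phi(\ell,-\ell)&\ge\ell|U_1|+2\hat H(U_1), & \phi(\ell,\ell)&\le\ell|U|+2\hat H(U)+3\chi e^{-\ell}|U|,\\
\phi(-\ell,\ell)&\ge\ell|U_2|+2\hat H(U_2), & \phi(-\ell,-\ell)&\le e^{-\ell}|U| .
\end{align*}
Consequently
\[
\int_{-\ell}^{\ell}\!\int_{-\ell}^{\ell}\ \sum_{i\in U_1,\,j\in U_2}P_{ij}^2\ \mathrm da\,\mathrm db\ \ge\ 2\hat I(U_1;U_2)-\delta|U| .
\]
When Step 3 is reached, the right sides sum to more than $\delta N$. Some $(a,b)$ therefore gives weight at least $\delta N/(4\ell^2)=2\alpha N$ across the cut.

Since $P=D_U^{-1/2}(D_U^{-1}+\hat\Sigma_U)^{-1}D_U^{-1/2}$, changing $a$ and $b$ by at most $t\le1$ changes $P$ by $\calO(t)$ in operator norm. It thus changes the weight across the cut by $\calO(tN)$. A grid whose mesh is a small constant times $\alpha$ suffices.
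\end{proof}

\begin{lemma}\label{lem:cut}
Algorithm \ref{alg:cut} executes Step 3 at most $(\log n)/\alpha$ times.
\end{lemma}

\begin{proof}
Let $\omega_t$ be the graph added in iteration $t$. Define a Markov chain on $A$ as follows. Draw $Y_0$ from the distribution $\mu/N$. At time $t$, move from $i$ to $j\ne i$ with probability $\omega_t(i,j)/\mu(i)$, and otherwise stay. By Lemma \ref{lem:witness}(a), the chain moves with probability at most $1/4$. Each step is reversible with respect to $\mu/N$. In this proof, $H$ and $I$ are discrete entropy and information.

Consider an iteration $t\le(\log n)/\alpha+1$ that reaches Step 3, and write $Q=Q(\delta)$. Each node has weight at most $|\calU|\le N/Q\le N/10$. Hence some prefix of the hidden order has between $2/5$ and $3/5$ of the node weight. By Lemma \ref{lem:witness}(b) and (LR1), the cut chosen in this iteration has weight at most $\tau(t-1)KN/Q$ in $\omega_1+\dots+\omega_{t-1}$. Let $g(i)\in\{1,2\}$ be the side of $i$. Then
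\[
\Pr[g(Y_0)\ne g(Y_{t-1})]\le2\tau(t-1)K/Q\le\alpha^2/4 .
\]
The binary entropy of $\beta$ is at most $2\sqrt\beta$, so $H(g(Y_{t-1})\mid g(Y_0))\le\alpha$.

Given $Y_t=j$, let $\pi_j$ be the probability that $Y_{t-1}$ is on the opposite side. By reversibility, $\pi_j\le1/4$. Since $\omega_t$ has weight at least $\alpha N$ across the cut, the mean of $\pi_{Y_t}$ is at least $2\alpha$. The binary entropy of $\pi_j$ is at least $\pi_j$, so $H(g(Y_{t-1})\mid Y_t)\ge2\alpha$. By the Markov property,
\begin{align*}
I(Y_0;Y_{t-1})-I(Y_0;Y_t)&=I(Y_0;Y_{t-1}\mid Y_t)\ \ge\ I(g(Y_0);g(Y_{t-1})\mid Y_t)\\
&\ge H(g(Y_{t-1})\mid Y_t)-H(g(Y_{t-1})\mid g(Y_0))\ \ge\ \alpha .
\end{align*}
Since $I(Y_0;Y_0)\le\log n$ and information is nonnegative, the claim follows.
\end{proof}

\begin{lemma}\label{lem:regroup}
Algorithm \ref{alg:regroup} runs in polynomial time and returns blocks $B$ of size less than $Q(\delta/2h)$ with
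\[
\sum_B\hat H(B)\le\sum_{i\in W}\hat H(i\mid C_i)+\delta|W| .
\]
\end{lemma}

\begin{proof}
Assign each node $i$ to the listed set $C_i\cup\{i\}$, and carry this assignment through unions and cuts. The \emph{cost} of $i$ is its empirical entropy given the earlier nodes of its assigned set. The initial total cost is $\sum_i\hat H(i\mid C_i)$.

Taking unions increases neither the costs nor the total size of the list. All sets have size at most $\max\{m,4Q_1\}$. After Step 1, at most one set is smaller than $2Q_1$. If $|\calU|\ge2$, the average size is thus at least $Q_1$, as Algorithm \ref{alg:cut} requires.

Suppose a set $U$ is cut into $U_1$ and $U_2$. For each $i\in U$, consider the increase in its entropy when we condition only on the earlier nodes of $U$ on its own side, instead of on all earlier nodes of $U$. These increases are nonnegative, and by the chain rule they sum to $\hat I(U_1;U_2)$. This quantity therefore bounds the increase in cost of the nodes assigned to $U$.

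The lists at one level of the recursion have total size at most $m|W|$, so one level adds at most $\delta|W|/2h$ to the cost. The initial list has total size at most $n^2$, and each side of a cut receives at most $2/3$ of the total size. Hence there are at most $h$ levels. Where the recursion stops, the list is $(A)$, and the costs in $A$ sum to $\hat H(A)$.

Step 3 likewise has at most $h$ levels, each of which adds at most $\delta|W|/2h$ to the sum of the entropies.
\end{proof}

\begin{lemma}\label{lem:main}
For every $W\subseteq V$, Algorithm \ref{alg:main} runs in polynomial time and returns blocks of size at most $q$ with
\[
\sum_tI(B_t;B_1\cup\dots\cup B_{t-1})\le\varepsilon|W|/2 .
\]
\end{lemma}

\begin{proof}
Put $w=|W|$. By Lemma \ref{lem:regroup}, the blocks always have size at most $q$. Each addition in Step 1 raises $\hat I(B_t;\Pi_t)$ by more than $\eta^2/8$. By \eqref{eq:basic}, this quantity is at most $qL/2$ as long as at most $M$ nodes are involved. Hence there are at most $4qL/\eta^2$ additions, and Step 1 examines sets of at most $m$ nodes.

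In Step 3, the chain rule gives
\[
\sum_i\hat H(i\mid C_i)=\sum_t\hat H(B_t)-\sum_t\hat I(B_t;\Pi_t)<\sum_t\hat H(B_t)-2\delta w .
\]
By Lemma \ref{lem:regroup}, each iteration lowers $\sum_t\hat H(B_t)$ by at least $\delta w$. This sum lies in $[-Lw/2,0]$, so Step 3 is executed at most $L/\delta$ times.

At termination, \eqref{eq:basic} and $4\rho M\le\delta\le\eta^2/8$ give
\[
\sum_tI(B_t;\Pi_t)\le3\delta w,\qquad I(B_t;B\mid\Pi_t)\le\eta^2/4\quad\text{for every earlier block }B .
\]
Take any orthonormal bases of the block spans. The basis vectors $y$ of $B_t$ are independent, so $\sum_yI(y;\Pi_t)\le I(B_t;\Pi_t)$. Discard those with $I(y;\Pi_t)>\eta^2/4$. Over all blocks, at most $12\delta w/\eta^2=\gamma w$ vectors are discarded. For any other $y$ and any earlier block $B$,
\[
I(y;B)\le I(y;\Pi_t)+I(B_t;B\mid\Pi_t)\le\eta^2/2 .
\]
Two Gaussian variables with correlation $\xi$ have mutual information at least $\xi^2/2$. So $y$ has correlation at most $\eta$ with the span of $B$. Lemma \ref{lem:cert} now gives $\dfc(\Phi)\le3\gamma w$ for the Gram matrix of all the basis vectors.

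The quantity to be bounded equals $-\frac12\log\det\Phi$. The matrix $\Phi$ is the correlation matrix of $\bx_W$ whitened by its block diagonal part, which has norm at most $n$. Its eigenvalues are therefore at least $1/(n\chi)\ge e^{-L}$. For $\lambda\in[e^{-L},1]$, convexity gives $-\frac12\log\lambda\le L(1-\lambda)$. Thus
\[
-\tfrac12\log\det\Phi\le L\dfc(\Phi)\le3L\gamma w=\varepsilon w/2 .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:kl}}

\begin{proof}
The stated sample size ensures \eqref{eq:event} with the values in \eqref{eq:M}. The divergence in the proposition equals
\[
\sum_tI(B_t;B_1\cup\dots\cup B_{t-1})+\sum_t\KL\big(\calN(0,\Sigma_{B_t})\,\|\,\calN(0,\hat\Sigma_{B_t})\big).
\]
The first sum is at most $\varepsilon n/2$ by Lemma \ref{lem:main}. The second is at most $\rho n\le\varepsilon n/2$ by \eqref{eq:event}.
\end{proof}

\section{Proof of Proposition \ref{prop:graph}}\label{app:graph}

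\subsection{Preliminaries}

We first bound the degree. Scale the variables so that $J$ has unit diagonal. The graph $G$ is $(k+1)$-colorable, so the neighbors of a node $i$ include an independent set $S$ of size at least $\deg(i)/(k+1)$. Positive definiteness of $J$ on $S\cup\{i\}$ gives $|S|\kappa^2\le\sum_{j\in S}J_{ij}^2<1$. Hence $\deg(i)\le d$. In this scaling, every principal submatrix of $J$ on ordinary nodes has norm at most $d+1$.

Conditioning on $\bx_R$ deletes the rows and columns of $J$ indexed by $R$. It preserves the bounds on treewidth, edge strength and $\chi$. Schur complements are monotone, so \eqref{eq:event} for size $M+|R|$ implies \eqref{eq:event} for size $M$ for the conditional covariances.

Choose $M\ge2s_0h+2q$ and $\rho$ as in \eqref{eq:M}, with the parameters of Algorithm \ref{alg:main} for accuracy $\varepsilon_*$. In particular, $\rho$ is at most a small constant times $\min\{\eta_*,\kappa\}$. Put
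\[
T_0=\big\lceil C\big(fL/\eta_*^2+\log(2/\zeta)\big)\big\rceil
\]
for a large absolute constant $C$. We assume \eqref{eq:event} for size $M+T_0s_0h$. This has probability at least $1-\zeta/2$ at the stated sample size. We regard a run as failed if Step 4 would enlarge $R$ more than $T_0$ times.

Unless $R$ is displayed, all graphs below have $R$ deleted and all distributions are conditional on $\bx_R$. A node is \emph{faulty} if it is a hub, or if its neighbors in $\hat G$ differ from its neighbors in $G$. Enlarging $R$ creates no faulty nodes. A piece is \emph{clean} if it contains no faulty node.

We maintain the invariant that $\hat G$ has maximum degree at most $d$ and at most $b$ faulty nodes. It holds initially. The following lemmas assume it for the current round.

\subsection{Lemmas}

\begin{lemma}\label{lem:core}
Every unmarked piece satisfies $|S_A\cup\partial A|\le s_0h$. When Step 5 is reached, $|W|\le\Lambda b$.
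\end{lemma}

\begin{proof}
The set $S_A\cup\partial A$ lies in the separators of $A$ and its ancestors. If $A$ is unmarked, this set contains no node of a large separator. This proves the first claim.

Let $b_A$ be the number of faulty nodes in $A$. Deleting them from $\hat G[A]$ leaves a subgraph of $G$, so (LR2) gives $|S_A|\le\tau(k+1+b_A)$. A large separator therefore has size at most $2\tau b_A$. Summing over the levels, the large separators contain at most $2\tau hb$ nodes.

Step 1 thus marks at most $2\tau h^2(d+1)b$ pieces, and the alarms mark at most $2h^2b$ more. Hence
\[
|W|\le2\tau hb+s_0\big(2\tau h^2(d+1)b+2h^2b\big)\le\Lambda b .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:restart}
With probability at least $1-\zeta/2$, Step 4 enlarges $R$ at most $T_0$ times in the whole run. If $f=0$, it never does.
\end{lemma}

\begin{proof}
Suppose a clean piece $A$ is recorded as an alarm. The space with which $E_A$ was compared is contained in the span of nodes outside $A$. For a block, this holds because marked pieces are closed under taking ancestors, so $W\cap A=\emptyset$. For $E_{A'}$, it holds because $A'\not\subseteq A$.

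By \eqref{eq:event}, a unit vector in $E_A$ has a projection of norm at most $\rho$ on the span of $\partial A$. Subtracting this projection gives a vector in the span of $S_A\cup\partial A$ that is independent of $\bx_{\partial A}$. For a suitable unit vector, the result has correlation at least $\eta_*/2-\calO(\rho)\ge\eta_*/4$ with the nodes outside $A$. Hence, given $\partial A\cup R$, the information between $S_A$ and the nodes outside $A$ is at least $\eta_*^2/32$.

Since $A$ is clean, $\partial A\cup F\cup R$ separates it from the other nodes of $\calG$. By data processing,
\begin{equation}\label{eq:gain}
I(S_A\cup\partial A;F\setminus R\mid R)\ \ge\ I(S_A;F\setminus R\mid\partial A\cup R)\ \ge\ \eta_*^2/32 .
\end{equation}
If $f=0$, this is impossible, so no alarm is clean. At most $hb$ pieces are not clean, and the alarms are distinct pieces. This proves the second claim. In general, it shows that the alarm chosen in Step 4 is clean with probability at least $1/2$, given the past.

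Scale all variables to have unit unconditional variance, and put
\[
\Psi(R)=H(F\setminus R\mid R)+\tfrac L2|F\setminus R| .
\]
Every conditional entropy of a single variable lies in $[-L/2,0]$. Hence $0\le\Psi\le fL/2$, and $\Psi$ does not increase when a node, ordinary or hub, is added to $R$. By \eqref{eq:gain}, choosing a clean alarm lowers $\Psi$ by at least $\eta_*^2/32$. There are thus at most $16fL/\eta_*^2$ clean choices, and a Chernoff bound proves the first claim.
\end{proof}

\begin{lemma}\label{lem:halve}
After Step 6, at most $b/2+3(d+1)\Gamma f$ nodes are faulty, where $b$ is the value before the update.
\end{lemma}

\begin{proof}
Let $X$ be the set of ordinary nodes whose neighbors in $G^\circ$ and in $G$ differ, and put $x=|X|$. For each $i\in X$, choose a node $j(i)$, possibly an observed hub, that is adjacent to $i$ in exactly one of the two graphs. Let $D=X\cup j(X)$, and let $D_0$ be the set of ordinary nodes in $D$.

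\medskip\noindent\emph{Step 1: Restriction to a small set.}
Let $D'$ consist of $D$, the $G$-neighbors of $D_0$, and the neighbors of $D$ in the dissected graph $\hat G$. Then $|D'|\le4(d+1)x$. Let $W^+$ consist of $W$ and the separators of all unmarked pieces that meet $D'$. It contains $D'$, and Lemma \ref{lem:core} gives
\[
|W^+|\le\Lambda b+4(d+1)hs_0x\le\Lambda(b+x).
\]

Consider the block spans and the spaces $E_A$ of the unmarked pieces that meet $D'$. The pieces that are marked or meet $D'$ are closed under taking ancestors. Adding the $E_A$ from the top down therefore shows that these spaces form a direct sum decomposition of the span of $W^+$. Take orthonormal bases of them for the true covariance. Let $T$ be the invertible matrix whose rows are their coefficient vectors, and let $\Phi$ be their Gram matrix.

If $i\in D$ lies in $S_A\cup\partial A$, then $A$ meets $D'$. So we have included every space in Step 5 that involves a node of $D$. For each space, changing from an empirically orthonormal basis to a truly orthonormal one changes its contribution to $\hat J$ by a factor $1\pm2\rho$ in the semidefinite order. Hence, for $i,j\in D$,
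\begin{equation}\label{eq:cos}
\bigg|\frac{\hat J_{ij}}{(\hat J_{ii}\hat J_{jj})^{1/2}}-\frac{(T^TT)_{ij}}{\big((T^TT)_{ii}(T^TT)_{jj}\big)^{1/2}}\bigg|\le\calO(\rho)\le\frac\kappa{10}.
\end{equation}

\medskip\noindent\emph{Step 2: The deficiency is small.}
Step 3 of the algorithm found no further alarm. So each $E_A$ has true correlation at most $\eta_*/2+\calO(\rho)\le\eta_*$ with each of the other spaces.

Discard the basis vectors of blocks that have information above $\eta_*^2/2$ with the union of the earlier blocks. Basis vectors within a block are independent. By Lemma \ref{lem:main}, at most $\varepsilon_*|W|/\eta_*^2=\gamma_*|W|$ vectors are therefore discarded, and the remaining pairwise correlations are at most $\eta_*$. This holds for every choice of bases. Each $E_A$ involves at most $s_0h$ nodes, so Lemma \ref{lem:cert} applies and gives
\begin{equation}\label{eq:def}
\dfc(\Phi)\le3\gamma_*\Lambda(b+x).
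\end{equation}

\medskip\noindent\emph{Step 3: Comparison with the information matrix.}
Scale the variables so that $J$ has unit diagonal, which does not affect \eqref{eq:cos}. Let $J^+=(\Sigma_{W^+})^{-1}$, and define
\[
\tilde\Phi=(J^+)^{-1/2}\,T^TT\,(J^+)^{-1/2},\qquad a_i=(J^+)^{1/2}e_i,\qquad t_i=\tilde\Phi^{1/2}a_i .
\]
The vectors $t_i$ have Gram matrix $T^TT$. The matrix $\tilde\Phi$ has the same eigenvalues as $\Phi$, and their mean is one. Hence
\[
\|\tilde\Phi^{1/2}-I\|_F^2\le\sum_j|\lambda_j(\Phi)-1|=2\dfc(\Phi).
\]

All $G$-neighbors of $D_0$ lie in $W^+$. Marginalizing the ordinary nodes outside $W^+$ thus leaves the rows of $J$ indexed by $D_0$ unchanged. Marginalizing the hubs outside $W^+$ then subtracts a positive semidefinite matrix of rank at most $f$. Therefore
\[
J^+_{D_0}=J_{D_0}-\Delta,\qquad 0\preceq\Delta\preceq J_{D_0}\preceq(d+1)I,\qquad \operatorname{rank}\Delta\le f .
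\]
Extend each $a_i$, $i\in D_0$, by new coordinates whose Gram matrix is $\Delta$, and extend all $t_i$ by zeros. The extended $a_i$ are unit vectors $g_i$ with Gram matrix $J_{D_0}$, and
\[
\sum_{i\in D_0}\|t_i-g_i\|^2\le\|J^+_{D_0}\|\,\|\tilde\Phi^{1/2}-I\|_F^2+\operatorname{tr}\Delta\le(d+1)\big(2\dfc(\Phi)+f\big).
\]
Call $i\in D_0$ \emph{good} if $\|t_i-g_i\|\le\kappa/20$. Call all other nodes of $D$, including hubs, \emph{bad}. The number of bad nodes is at most $800(d+1)(\dfc(\Phi)+f)/\kappa^2$.

\medskip\noindent\emph{Step 4: Counting errors.}
Put $\bar t_i=t_i/\|t_i\|$. A good node has $\|\bar t_i-g_i\|\le\kappa/10$. For two good nodes, $\langle\bar t_i,\bar t_j\rangle$ is within $\kappa/5$ of $J_{ij}$. By \eqref{eq:cos}, Step 5 of the algorithm classifies this pair correctly. So for each $i\in X$, either $i$ or $j(i)$ is bad.

Fix a bad node $j$. It has at most $d$ neighbors in $G$. If a good node $i$ is adjacent to $j$ in $G^\circ$, then
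\[
|\langle g_i,\bar t_j\rangle|\ge\kappa/2-\kappa/10-\kappa/10\ge\kappa/4 .
\]
Since $\sum_{i\in D_0}\langle g_i,\bar t_j\rangle^2\le d+1$, there are at most $16(d+1)/\kappa^2$ such nodes. Each bad node, counting itself, thus accounts for at most $17(d+1)/\kappa^2$ nodes of $X$. With \eqref{eq:def}, we obtain
\[
x\le\Gamma\big(\dfc(\Phi)+f\big)\le\frac{b+x}{4(d+1)}+\Gamma f,\qquad\text{so}\qquad x\le\frac{b}{2(d+1)}+2\Gamma f .
\]

Every node of degree above $d$ in $G^\circ$ is a hub or lies in $X$. An ordinary node outside $X$ therefore loses an edge in Step 6 only if it is a $G$-neighbor of $X$. The number of faulty nodes is at most $(d+1)x+f\le b/2+3(d+1)\Gamma f$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:graph}}

\begin{proof}
Step 6 and Lemma \ref{lem:halve} preserve the invariant. By Lemma \ref{lem:restart}, with total probability at least $1-\zeta$, the sample event holds and the run does not fail. Each pass through Steps 2--4 marks a new piece, and there are at most $\lfloor\log_2n\rfloor+1+T_0$ dissections. By Lemma \ref{lem:main}, the running time is polynomial.

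After the last round, $b<1+6(d+1)\Gamma f$. If $f=0$, then $R$ is empty and no node is faulty, so $\hat G=\calG$. In general, an ordinary node has the correct neighbors in the original graph $G$ unless it is faulty, lies in $R$, or is a $G$-neighbor of $R$. The number of such nodes is at most
\[
1+6(d+1)\Gamma f+(d+1)T_0s_0h=\poly(k,L,1/\kappa,\log(1/\zeta)).\qedhere
\]
\end{proof}

\end{document}
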